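# How Far Can Averaging Independent Claim Predictions Raise the Gini Index?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how close to one the Gini index of a weighted average of claim predictions is guaranteed to be. The candidates are assumed independent and calibrated, with a multiplicative mean and prescribed Gini indices. The answer depends on an explicit total strength $V$ of the candidates. First, the worst-case Gini deficit (one minus the index) of the best weighted average has order $1/(1+V)$, even when the weights may be negative and may depend on the true distribution. The product of the same predictions has an exponentially small deficit. Second, when $V\to\infty$ and each candidate carries a vanishing share of it, the worst-case deficit of the simple average is $(2/e+o(1))/V$. No weights computed from the individual Gini indices improve this constant. Third, when one candidate dominates, no weighted average can guarantee to remove more than a vanishing fraction of its deficit, and the simple average can be worse by an unbounded factor whose order we find.

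## 1. Introduction

An insurer often holds several predictions of the claim cost and needs one ranking of its policies. The ranking is commonly judged by the Gini index, and the predictions are commonly merged by a weighted average. It is therefore useful to know how much such an average can deliver.

Ye et al. (2022) examined this question with thirteen predictions of auto insurance claims. One had Gini index 0.9553, and none of the others exceeded 0.26. The best combination reached 0.9554, while the simple average fell to 0.8707. Thus the "forecast combination puzzle" (Stock and Watson 2004), the tendency of equal weights to be hard to beat, was absent. Once the leading candidate was removed, combining improved on the remaining ones. Their theorem for ARM-Tweedie concerns squared error and combining for adaptation in the sense of Yang (2004). Their findings on the Gini index are empirical, and they leave open whether other methods could improve on a dominant candidate.

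Explanations of the puzzle mostly concern squared error and the cost of estimating weights (Smith and Wallis 2009; Qian et al. 2019). Ranjan and Gneiting (2010) showed that nontrivial averages of distinct calibrated probability forecasts are uncalibrated. Arieli et al. (2018) studied worst-case aggregation of conditionally independent forecasts under squared loss, and Kittler et al. (1998) compared the sum and product rules for classifiers. For ranking, Su and Liu (1993) found the best linear combination of normal markers, and Ahsen et al. (2018) proposed a weighted sum of ranks. Bounds on the total variation between product measures (Kontorovich 2024; Avital et al. 2026) apply to the best *nonlinear* combination. We know of no earlier matching bounds for the Gini index of weighted averages.

We address three questions. How far can a weighted average improve on the candidates? When are equal weights good enough? Can a dominant candidate be improved upon? Theorem 1 gives matching bounds for every number of candidates and every vector of Gini indices in $(0,1)$. Theorems 2 and 3 give exact constants in the two extreme regimes. The lower bound for oracle weights covers ARM, ARM-Tweedie and linear regression, whatever the size of the sample used to train them.

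Section 2 sets up the model, and Section 3 defines the strength of a candidate. Section 4 states the results, and Section 5 discusses them. The three theorems are proved in Appendix A.

## 2. General Methodology

### 2.1. Model Description

Let $Y\ge0$ be the claim cost of a random policy, with mean $\mu\in(0,\infty)$. Let $f_1,\dots,f_K$ be the candidate predictions for that policy, where $K\ge2$, and put $X_k=f_k/\mu$.

**Assumption 1.** The $X_k$ are independent and nonnegative with mean one, and $\mathbb E[Y\mid X_1,\dots,X_K]=\mu\prod_kX_k$.

Each candidate is then calibrated: $\mathbb E[Y\mid f_k]=f_k$. The assumption holds in a log-link Tweedie model with independent, non-interacting blocks of rating factors, when analyst $k$ reports the conditional mean given block $k$.

### 2.2. Measure of Prediction Accuracy

A prime denotes an independent copy. The Gini index of a score $S$ is
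$$G(S)=\mathbb E[Y\operatorname{sgn}(S-S')]/\mu .$$
If $x_k$ is the quantile function of $X_k$, then
$$g_k:=G(X_k)=\tfrac12\mathbb E|X_k-X_k'|=1-\mathbb E\min(X_k,X_k')=\int_0^1(2u-1)x_k(u)\,du .$$

Write $X^*$ for the size-biased version of a nonnegative variable $X$, so that $\mathbb E\varphi(X^*)=\mathbb E[X\varphi(X)]/\mathbb EX$. For $w\in\mathbb R^K$, let
$$D_w=\sum_kw_k(X_k^*-X_k),$$
with all $2K$ variables independent. By Assumption 1, the *deficit* of the weighted average is
$$d(w):=1-G\Big(\sum_kw_kf_k\Big)=2\,\mathbb P(D_w<0)+\mathbb P(D_w=0).$$

*Remark 1.* The normalized index of Ye et al. (2022) has population value $G(S)/G(Y)$, where $\mathbb P(Y=0)\le G(Y)\le1$. Normalizing can only raise a nonnegative index, so our upper bounds on the deficit apply to it. Our lower bounds apply to it in the limit of rare claims, for example as the Tweedie dispersion tends to infinity.

## 3. Performances of the Candidate Predictions

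Define the *strength* of a candidate with Gini index $g\in[0,1)$ by
$$v(g)=\begin{cases}3g^2,&g\le1/3,\\[2pt] \dfrac{8}{9(1-g)}-1,&g\ge1/3.\end{cases}$$
This increasing function is the least variance compatible with $g$. Its first branch is classical (Glasser 1961). The minimum is attained by the quantile function
$$x_g(u)=\begin{cases}1+3g(2u-1),&g\le1/3,\\ 2(u-1+a)_+/a^2,\quad a=\tfrac32(1-g),&g\ge1/3,\end{cases}$$
which has mean one and Gini index $g$. With $v=v(g)$, direct calculation gives
$$\tfrac89\le(1-g)(1+v)\le1,\qquad \frac v{1+v}\le g,\qquad x_g\le\tfrac32(1+v).\tag{1}$$

The variance bound survives truncation.

**Lemma 1.** *Let $X\ge0$ have mean one and Gini index $g$. For $0<\lambda\le1/2$,*
$$\mathbb E\min\{\lambda(X-1)^2,|X-1|\}\ge\min\{\lambda v(g),1/6\}.$$

*Proof.* Let $x$ be the quantile function of $X$, and write $x_g=\ell_+$ with $\ell$ affine. Since $x$ and $x_g$ have the same mean and Gini index, $\int xx_g\ge\int x\ell=\int x_g\ell=\int x_g^2$. Hence $y=x-1$ and $y_0=x_g-1$ satisfy $\int yy_0\ge\int y_0^2=v$.

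Put $\lambda_0=\min\{\lambda,1/(6v)\}$. Since $|y_0|\le\max(1,3v)$, we have $2\lambda_0|y_0|\le1$. It follows that $\min(\lambda y^2,|y|)\ge\lambda_0(2yy_0-y_0^2)$. Integration gives the claim. ∎

From now on $1>g_1\ge\dots\ge g_K>0$, and
$$v_k=v(g_k),\quad V=\sum_{k\ge1}v_k,\quad R=\sum_{k\ge2}v_k,\quad \Gamma=\sum_{k\ge2}g_k,\quad \delta=1-g_1,\quad \kappa=\delta(1+R).$$
By (1), $\kappa$ is within a factor $9/8$ of $(1+R)/(1+v_1)$. The first candidate is *dominant* when $\kappa$ is small. At the other extreme, $\kappa\to\infty$ is equivalent to $(1+v_1)/V\to0$.

The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

## 4. Model Combination

### 4.1. Model Combination Methods

Let $\mathcal M$ be the set of models that satisfy Assumption 1 and have Gini indices exactly $g_1,\dots,g_K$. We compare three ways of choosing weights.

**Oracle weights (OR).** The weights may depend on the true model:
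$$\mathcal D_{\rm OR}=\sup_{\mathcal M}\inf_{w\in\mathbb R^K}d(w).$$

**Gini-based weights (GW).** The weights may be any function of $g_1,\dots,g_K$:
$$\mathcal D_{\rm GW}=\inf_{w\in\mathbb R^K}\sup_{\mathcal M}d(w).$$

**Simple average (SA).** The weights are equal:
$$\mathcal D_{\rm SA}=\sup_{\mathcal M}d(\mathbf 1).$$

Clearly $\mathcal D_{\rm OR}\le\mathcal D_{\rm GW}\le\min(\delta,\mathcal D_{\rm SA})$.

### 4.2. Performance of the Model Combination Methods

**Theorem 1.** *Under Assumption 1, uniformly in $K$ and $g_1,\dots,g_K$,*
$$\mathcal D_{\rm OR}\asymp\mathcal D_{\rm GW}\asymp\frac1{1+V},\qquad 
\mathcal D_{\rm SA}\asymp\frac1{1+V}+\sqrt{\frac{\min(1,\Gamma)}{(1+V)(1+R)}} .$$

Equal weights thus have the optimal order whenever $\kappa$ is bounded away from zero. For large $\kappa$, they also have the optimal constant among Gini-based weights, however unequal the indices are.

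**Theorem 2.** *Under Assumption 1, along any sequence of Gini vectors with $\kappa\to\infty$,*
$$V\mathcal D_{\rm SA}\to\frac2e\qquad\text{and}\qquad V\mathcal D_{\rm GW}\to\frac2e .$$

For small $\kappa$, using the first candidate alone is asymptotically optimal, even against oracle weights.

**Theorem 3.** *Under Assumption 1,*
$$(1-C\kappa^{1/4})\,\delta\le\mathcal D_{\rm OR}\le\mathcal D_{\rm GW}\le\delta .$$
*If $\kappa\le1$ and $\Gamma\ge1$, then $\mathcal D_{\rm SA}\asymp\delta/\sqrt\kappa$.*

These limits come from averaging on the scale of the claim cost. The next statement shows this by standard arguments: the Bhattacharyya bound (see Shapiro 1999) and Hoeffding's inequality. Its second rule is a population version of the rule of Ahsen et al. (2018).

**Proposition 1.** *Under Assumption 1, let $F_k(x)=\mathbb P(X_k<x)+\frac12\mathbb P(X_k=x)$. Then*
$$1-G\Big(\prod_kX_k\Big)\le\delta\prod_{k\ge2}\sqrt{1-g_k^2},\qquad 1-G\Big(\sum_kg_kF_k(X_k)\Big)\le2e^{-\sum_kg_k^2/4}.$$

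*Proof.* Let $Z=\prod_{k\ge2}X_k$. The first deficit equals $\int_0^\infty\mathbb P(X_1Z>t)^2dt$, which is at most $\delta(\mathbb E\sqrt Z)^2$ by Minkowski's inequality. By Cauchy–Schwarz,
$$(\mathbb E\sqrt{X_k})^2=\mathbb E\sqrt{\min(X_k,X_k')\max(X_k,X_k')}\le\sqrt{1-g_k^2}.$$
For the second bound, $F_k(X_k^*)-F_k(X_k)$ has mean $g_k/2$. Apply Hoeffding's inequality to the $2K$ independent summands. ∎

For example, let all indices equal a fixed $g\le1/3$, and let $K\to\infty$. The worst-case deficit of the simple average is asymptotic to $2/(3eKg^2)$, and oracle weights gain at most a constant factor. The deficit of the product is at most $(1-g^2)^{K/2}$.

*Remark 2.* The example that defeats all weights in Theorem 1 has $\operatorname{Var}X_k\le3v_k$ and $X_k\le70(1+V)$. It needs only rare large predictions, one of which can outweigh all the other candidates.

## 5. Conclusions and Discussion

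We return to the three questions, under Assumption 1.

**How far can a weighted average improve on the candidates?** In the worst case, strengths add and the deficit has order $1/(1+V)$. Better training of the weights cannot change this order. Multiplying the predictions, or averaging their ranks, gives exponential decay in $\sum_kg_k^2$.

**When are equal weights good enough?** For $\Gamma\ge1$, they have the optimal worst-case order exactly when $\kappa$ is bounded away from zero. No estimation error enters the problem, so this version of the puzzle does not arise from the cost of estimating weights.

**Can a dominant candidate be improved upon?** A weighted average can guarantee to remove only a fraction $O(\kappa^{1/4})$ of its deficit. The product removes at least the fraction $1-\prod_{k\ge2}\sqrt{1-g_k^2}$, however dominant the candidate is.

Taken at face value, the indices reported by Ye et al. (2022) give $\kappa\approx0.11$ and $\Gamma\approx2.3$, and their findings agree qualitatively with Theorem 3. Many of their candidates are strongly correlated, however, so our model does not describe those data. Our lower bounds remain valid for any class of models containing $\mathcal M$, while the upper bounds need Assumption 1. We have not determined the exact constant for $\mathcal D_{\rm OR}$ as $\kappa\to\infty$.

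## Appendix A. Proofs of Theorems 1–3

### A.1. Tools for the Lower Bounds

Size-biasing increases a variable stochastically. Hence $X_k-X_k^*$ is stochastically smaller than $X_k^*-X_k$, and replacing each $w_k$ by $|w_k|$ cannot increase $d(w)$. We therefore take $w\ge0$.

Couple each $X_k^*$ with a copy $X_k'\le X_k^*$. When the variances are finite, this gives
$$D_w=D^{\rm sym}+M,\qquad M\ge0,\qquad \mathbb EM=\mathbb ED_w=\sum_kw_k\frac{\operatorname{Var}X_k}{\mathbb EX_k},\tag{2}$$
with $D^{\rm sym}$ symmetric. Markov's inequality yields
$$\mathbb P(D_w\le r)\ge\tfrac14\qquad\text{if } r\ge4\,\mathbb ED_w\text{ and }r>0.\tag{3}$$
Neither statement requires the means to equal one.

Below, $U,U_1,\dots,U_K$ are independent and uniform on $(0,1)$.

**Lemma 2.** *Let $0<g<1$. Let $z\ge0$ be bounded and nondecreasing, with $q:=\int_0^1z\le g$ and $p:=\mathbb P(z(U)>0)\le1-g$. For some $\gamma\in[0,g]$, the variable*
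$$X=(1-q)x_\gamma(U)+z(U)$$
*has mean one and Gini index $g$.*

*Proof.* The index is $(1-q)\gamma+\int(2u-1)z$. By monotonicity of $z$, the integral lies in $[(1-p)q,q]$. The index is thus at most $g$ at $\gamma=0$ and at least $g$ at $\gamma=g$. ∎

If $z=b\,\mathbf 1\{u>1-p\}$, we say that $X$ has a *spike* of height $b$, probability $p$ and mass $q=bp$. In this case put $H=z(U)$, $B=X-H$ and $v=v(g)$. By (1), with $B^*$ independent of $B$,
$$\mathbb E[X;H>0]\le q+\tfrac32(1+v)p,\qquad \mathbb E(B^*-B)\le v,\qquad \operatorname{Var}(B^*-B)\le\tfrac52(1+v)v.\tag{4}$$
The last bound uses $\operatorname{Var}B^*\le\int x_\gamma(x_\gamma-1)^2$.

**Lemma 3.** *Let $X_k=B_k+H_k$, where $B_k$ and $H_k$ are nonnegative nondecreasing functions of $U_k$ and $\mathbb EB_k>0$. Put $D^0=\sum_kw_k(B_k^*-B_k)$. For $t>0$ and real $r$,*
$$\mathbb P(D_w\le r-t)\ge\Big(\prod_k\mathbb E[X_k;H_k=0]\Big)\,\mathbb P\big(\max_kw_kH_k\ge t\big)\,\mathbb P(D^0\le r).$$

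*Proof.* Write $X_k^*=x_k(U_k^*)$, where $U_k^*$ has density $x_k$. The product is the probability that $H_k(U_k^*)=0$ for all $k$. Given this event, $U_k^*$ has density proportional to $B_k$ on an initial interval. So the $X_k^*$ are conditionally independent and stochastically smaller than the $B_k^*$.

For fixed $s$, the events $\{\sum_kw_kB_k\ge s-r\}$ and $\{\max_kw_kH_k\ge t\}$ are increasing in $(U_k)$. Together they imply $\sum_kw_kX_k\ge s-r+t$. Increasing events of independent variables are positively correlated (Harris 1960). Integrating over $s=\sum_kw_kX_k^*$ finishes the proof. ∎

### A.2. Lower Bounds in Theorem 1

**All weights.** Put $W=1+V$ and $\varepsilon=1/300$. Let $Z_k=z_k(U_k)$, with $z_k$ nondecreasing, take values in $\{0\}\cup[17v_k,68V]$ and satisfy
$$\mathbb P(Z_k\ge x)=\frac{\varepsilon v_k}{Wx},\qquad17v_k\le x\le68V.$$
Then $\mathbb P(Z_k>0)=\varepsilon/(17W)\le1-g_k$ and $\mathbb EZ_k^2\le136\varepsilon v_k$. Also,
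$$\mathbb EZ_k=\frac{\varepsilon v_k}W\Big(1+\log\frac{4V}{v_k}\Big)\le\frac{4\varepsilon\sqrt{v_kV}}W\le4\varepsilon\min(1,\sqrt{v_k})\le12\varepsilon g_k .$$
Lemma 2 gives $X_k$ with index $g_k$ and $\operatorname{Var}X_k\le2v_k+2\mathbb EZ_k^2\le3v_k$. This model does not depend on $w$.

Let $w\ge0$ be nonzero. Put $m=\sum_kw_kv_k$ and $b_k=17m/w_k\in[17v_k,\infty]$. We apply Lemma 3 with $H_k=(Z_k-b_k)_+$, $t=17m$ and $r=16m$, and bound its three factors.

- By (1), $\mathbb E[X_k;Z_k>b_k]\le\mathbb EZ_k^2/b_k+\frac32W\,\mathbb P(Z_k>b_k)\le138\varepsilon v_k/b_k$. Since $\sum_kv_k/b_k=1/17$, the first factor exceeds $1/2$.
- If $w_k\ge m/(2V)$, then $\mathbb P(w_kH_k\ge t)=\mathbb P(Z_k\ge2b_k)=\varepsilon w_kv_k/(34Wm)$. These indices contribute at least half of $m$. The second factor is therefore at least $1-e^{-\varepsilon/(68W)}$.
- As above, $\operatorname{Var}B_k\le3v_k$, and $\mathbb EB_k\ge3/4$. Hence $\mathbb ED^0\le4m$, and the third factor is at least $1/4$ by (3).

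Consequently,
$$\mathbb P\Big(D_w\le-\sum_kw_kv_k\Big)\ge\frac c{1+V}\qquad\text{for all nonzero }w\ge0.\tag{5}$$
Since $d(0)=1$, we obtain $\mathcal D_{\rm OR}\ge c/(1+V)$. The construction also works for a single candidate.

**Equal weights.** Put $s=(1+R)\min(1,\Gamma)$. It remains to prove
$$\mathcal D_{\rm SA}\ge\frac{c\sqrt s}{(1+R)\sqrt{1+V}}.\tag{6}$$
If $s<\delta$, the right side is at most $c/(1+V)$ by (1). If $s\ge1/\delta$, then $R\ge v_1$, and the right side is at most $c\sqrt2/(1+V)$. Both cases follow from (5), so assume $\delta\le s<1/\delta$.

By (1), $R/(1+R)\le\Gamma$, and hence $s\ge R$. For $k\ge2$, use a spike of height $6s$ and probability $g_k/(20\Gamma(1+R))$. Lemma 2 applies, and (4) gives $\sum_{k\ge2}\mathbb E[X_k;H_k>0]<1/2$. Apply Lemma 3 and (3) to these candidates with $r=4s$ and $t=6s$. This gives
$$\mathbb P\Big(\sum_{k\ge2}(X_k^*-X_k)\le-2s\Big)\ge\frac c{1+R}.$$

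Take $\alpha$ slightly below $\sqrt{\delta/s}$, and put $\beta=(\delta-s\alpha^2)/(1-s\alpha)$. Let the survival function of $X_1$ equal $\alpha$ on $[0,s)$, equal $\beta$ on the next interval of length $(1-s\alpha)/\beta$, and vanish afterwards. Its integral is $1$ and the integral of its square is $\delta$, so $X_1$ has mean one and index $g_1$.

As $\alpha\uparrow\sqrt{\delta/s}$, we have $\beta\to0$ and $\mathbb P(X_1^*=s)=s(\alpha-\beta)\to\sqrt{\delta s}$. Thus $\mathcal D_{\rm SA}\ge c\sqrt{\delta s}/(1+R)$, which implies (6) by (1). ∎

### A.3. Upper Bounds in Theorem 1

For $0<\lambda\le1/2$, define
$$h_k(\lambda)=\mathbb E\min\{\lambda(X_k-1)^2,|X_k-1|\}\le2,\qquad L_k(\lambda)=\mathbb Ee^{-\lambda(X_k^*-1)}.$$
For a set $I$ of indices, write $h_I=\sum_Ih_k$, $L_I=\prod_IL_k$ and $V_I=\sum_Iv_k$. We omit $I$ when it contains all indices.

**Step 1: one candidate.** We claim that
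$$L_k\le e^{-h_k/4},\qquad\int_0^{1/2}L_k^2\,d\lambda\le e(1-g_k),\qquad L_k\le(1+\lambda v_k)^{-1/60}.\tag{7}$$
Put $y=X_k-1$ and $\zeta=\lambda y$. We have $e^{-\zeta}-1+\zeta\le\zeta(1-e^{-\zeta})$ and $|1-e^{-\zeta}|\ge\frac12\min(|\zeta|,1)$. Therefore
$$1-L_k=\mathbb E[y(1-e^{-\zeta})]-\mathbb E[e^{-\zeta}-1+\zeta]\ge(1-\lambda)\,\mathbb E[y(1-e^{-\zeta})]\ge h_k/4 .$$
The second bound follows from $L_k=e^\lambda\mathbb E[X_ke^{-\lambda X_k}]$ and, with $0/0=0$,
$$\int_0^\infty\big(\mathbb E[X_ke^{-\lambda X_k}]\big)^2d\lambda=\mathbb E\frac{X_kX_k'}{X_k+X_k'}\le1-g_k .$$
This integrand decreases, so (1) also gives $L_k^2\le e/(\lambda v_k)$. That proves the third bound when $\lambda v_k\ge10$. For $\lambda v_k\le10$, it follows from the first bound and Lemma 1.

**Step 2: a group of candidates.** Put $\Phi_I=L_I(1+h_I)$. By (7),
$$\Phi_I\le4L_k\quad(k\in I),\qquad \Phi_I\le(1+h_I)e^{-h_I/8}L_I^{1/2}\le8L_I^{1/2}.\tag{8}$$
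If $\max_Iv_k\le V_I/240$, then (7) and concavity of the logarithm give
$$L_I\le(1+\lambda V_I/240)^{-4}.\tag{9}$$
Otherwise, use the first bound in (8) with the strongest member of $I$. In both cases,
$$\int_0^{1/2}\Phi_I^2\,d\lambda\le\frac C{1+V_I}.\tag{10}$$

**Step 3: comparing two policies.** Put $T=\sum_k(X_k-1)$ and $T^*=\sum_k(X_k^*-1)$. Let $\Psi(x)=x^2/2$ for $|x|\le1$ and $\Psi(x)=|x|-1/2$ otherwise. This convex function satisfies
$$\Psi(x+\zeta)\le\Psi(x)+\Psi'(x)\zeta+2\min(\zeta^2,|\zeta|).$$
Adding the centered summands one at a time gives, for every $I$,
$$\mathbb E\,\Psi\Big(\lambda\sum_{k\in I}(X_k-1)\Big)\le2\lambda h(\lambda).\tag{11}$$

For real $\tau$, let $t=\max(\tau,2)$ and $\lambda\in[1/(2t),1/t]$. Then $\mathbb P(T\ge\tau)\le16\lambda(1+h(\lambda))$. This follows from (11) if $\tau\ge2$ and is trivial otherwise. Multiply the bound by $e^{1-\lambda\tau}\ge1$, and average over this interval with respect to $d\lambda/(\lambda\log2)$. Integrating over $\tau=T^*$, we obtain
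$$\mathbb P(T\ge T^*,\ T^*\le t_0)\le63\int_{1/(2t_0)}^{1/2}\Phi\,d\lambda,\qquad2\le t_0\le\infty.\tag{12}$$

**Step 4: conclusion.** Let $I$ be the set of odd indices. Then $V_I\ge V/2$, $V_{I^c}\ge R/2$ and $\Phi\le\Phi_I\Phi_{I^c}$. By (10), (12) and Cauchy–Schwarz,
$$d(\mathbf 1)\le2\,\mathbb P(T\ge T^*)\le\frac C{\sqrt{(1+V)(1+R)}}.\tag{13}$$
Use equal weights if $R\ge V/2$, and the first candidate alone otherwise. This proves $\mathcal D_{\rm GW}\le C/(1+V)$. Inequality (13) also gives the stated bound on $\mathcal D_{\rm SA}$ when $\Gamma\ge1/2$.

If $\Gamma<1/2$, then $R\le1$ and $\delta\le2/(1+V)$. Let $N$ be the positive part of $\sum_{k\ge2}(X_k-X_k^*)$, so that $\mathbb EN\le\sum_{k\ge2}\mathbb E(X_k-X_k')_+=\Gamma$. We have
$$\mathbb P(X_1^*\le2X_1)=\mathbb E[X_1';X_1'\le2X_1]\le2\delta,$$
$$\mathbb P(X_1^*\le x)^2=\mathbb E[X_1X_1';X_1\le x,X_1'\le x]\le\delta x .$$
Since $D_{\mathbf 1}\le0$ implies $X_1^*\le2\max(X_1,N)$, it follows that $d(\mathbf 1)\le4\delta+2\sqrt{2\delta\Gamma}$. This completes the proof of Theorem 1. ∎

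### A.4. Proof of Theorem 2

The constant comes from the following lemma. Its extremal case, a Poisson number of jumps with mean one, also produces the constant $1/e$ in the problem of Feige (2006).

**Lemma 4.** *Let $N_1,\dots,N_K$ be independent nonnegative integer variables. Put $J=\sum_kN_k$ and $\rho_i=\sum_k\mathbb P(N_k=i)$. Then*
$$\sum_{i\ge1}\frac{\rho_i}i\,\mathbb P(J<i)\le\frac1e .$$

*Proof.* We show by induction that the $n$th partial sum $A_n$ is at most $1/e$ for every such family. First, $A_1\le\rho_1e^{-\rho_1}\le1/e$.

Let $n\ge2$. The events $\{J<i\}$ with $i\le n$ lie in $\Omega=\{\max_kN_k<n\}$, and $\mathbb P(\Omega)\le e^{-\rho_n}$. We may assume $\mathbb P(\Omega)>0$. Conditioning on $\Omega$ preserves independence and does not decrease $\rho_i$ for $i<n$. Thus
$$A_n\le e^{-\rho_n}(\alpha+\rho_n\beta),$$
where $\alpha\le1/e$ is the value of $A_{n-1}$ for the conditioned family and $\beta=\mathbb P(J<n\mid\Omega)/n$. For $n\ge3$ we have $\beta<1/e$, and the claim follows.

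For $n=2$, it suffices to show $\alpha\le\beta\log(1/\beta)$. Indeed, this gives $A_2\le ye^{-y}$ with $y=\rho_2+\log(1/\beta)$. The conditioned variables are Bernoulli. By continuity, we may assume that their odds $o_k$ are positive and finite. Put
$$r=\tfrac12\Big(1+\sum_ko_k\Big),\qquad P_0=\prod_k(1+o_k)^{-1}.$$
Then $\beta=rP_0$ and $\alpha=P_0\sum_ko_k/(1+o_k)$. The required inequality becomes
$$\sum_k\varphi(o_k)\ge\log r,\qquad\text{where }\varphi(o)=\log(1+o)-\frac o{r(1+o)}.$$

We have $\varphi(0)=0$, and $\varphi''$ changes sign at most once, from positive to negative. Hence the infimum of $\varphi(o)/o$ over $(0,2r-1]$ occurs at an endpoint. At the two endpoints,
$$(2r-1)\varphi'(0)=r-1+\frac{(r-1)^2}r\ge\log r,\qquad\varphi(2r-1)=\log(2r)-\frac{2r-1}{2r^2}\ge\log r .$$
So $\varphi(o_k)\ge o_k\log r/(2r-1)$ for each $k$. Summing finishes the proof. ∎

Write $\omega=1+v_1$, so that $\omega/V\to0$. Fix $\eta\in(0,1/20)$.

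**Upper bound for the simple average.** Take any sequence of models with the given indices. Eventually (9) holds for the full index set. Substituting $\lambda=u/V$ in (12) and using (8) gives
$$V\,\mathbb P(T\ge T^*,\ T^*\le t_0)\le63\int_{V/(2t_0)}^{V/2}\frac{(1+h(u/V))\,e^{-h(u/V)/8}}{(1+u/240)^2}\,du.\tag{14}$$
Note that $h(u/V)\ge\min(u,1)h(1/V)$. If $h(1/V)\to\infty$, dominated convergence with $t_0=\infty$ gives $Vd(\mathbf 1)\to0$. Passing to subsequences, we may therefore assume that $h(1/V)$ is bounded. With $t_0=2\eta V$, the right side of (14) is at most $C\eta$.

For larger $T^*$ we use the principle of one large summand (see Nagaev 1979). Uniformly in $\tau>2\eta V$, (11) gives $\mathbb P(T\ge\tau)=O(1/V)$. Moreover,
$$\mathbb P(T\ge\tau)\le\sum_k\mathbb P(X_k-1\ge\tau-\eta V)+O(V^{-2}).\tag{15}$$
We prove (15) by the stopping argument of Hoffmann-Jørgensen (1974). Suppose that $T\ge\tau$ and every summand is below $\tau-\eta V$. Stop when the partial sum first exceeds $\eta V/2$. The remaining summands must then total more than $\eta V/2$. Stopping has probability $O(1/V)$ by Doob's inequality and (11). Given the stopping index, the second event also has probability $O(1/V)$, by independence and (11).

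Next we bound $T^*$ from below. Put $\ell=\sqrt{\omega V}$, $y_k=X_k-1$ and
$$m=\ell h(1/\ell)=\sum_k\mathbb E[y_k\min(y_k,\ell)].$$
Eventually $6\omega\le\ell\le\eta V$, and Lemma 1 gives $m\ge V$. The sum $\sum_k\min(X_k^*-1,\ell)$ has mean
$$m-\sum_k\mathbb E(y_k-\ell)_+\ge(1-1/\ell)m .$$
Its variance is at most $\sum_k\mathbb E[(1+y_k)\min(y_k,\ell)^2]\le(1+\ell)m$. Since $\ell\to\infty$ and $\ell/V\to0$, Chebyshev's inequality shows that this sum is at least $(1-\eta)V$ with probability $1-o(1)$. The exceptional event is independent of $T$, so it contributes $o(1/V)$ to $\mathbb P(T\ge T^*>2\eta V)$.

Put $b=(1-3\eta)V$ and $n(x)=\lfloor(x-1-\ell)_+/b\rfloor$. Let $N_k=n(X_k^*)$, and use the notation of Lemma 4. Outside the exceptional event, $T^*\ge(1-\eta)V+bJ$. There, $X_k-1\ge T^*-\eta V$ implies $n(X_k)>J$. By size-biasing, $\mathbb P(n(X_k)=i)\le\mathbb P(N_k=i)/(ib)$ for $i\ge1$. Hence (15) and Lemma 4 give
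$$V\,\mathbb P(T\ge T^*)\le C\eta+\frac Vb\sum_{i\ge1}\frac{\rho_i}i\,\mathbb P(J<i)+o(1)\le C\eta+\frac1{e(1-3\eta)}+o(1).$$
Letting $\eta\downarrow0$ proves $\limsup V\mathcal D_{\rm SA}\le2/e$.

**Lower bound for Gini-based weights.** Given $w\ge0$, list the candidates by decreasing weight. Let $I$ be the longest initial segment with $\sum_Ig_k\le\eta$. For large $V$ there is a next candidate, which we call $j$. Put $m=\sum_{k\notin I}w_kv_k$ and $b=4\omega/\eta^3$.

For $k\in I$, choose $p_k\le1/2$ with $bp_k(1-p_k)=g_k$. Take $B_k=1-bp_k$ and $H_k=b\,\mathbf 1\{U_k>1-p_k\}$. Then $X_k=B_k+H_k$ has index $g_k$, and
$$g_k/b\le p_k\le\mathbb E[X_k;H_k>0]\le3g_k .$$
These candidates contribute nothing to $D^0$. Any candidate not specified below is $x_{g_k}(U_k)$, with $H_k=0$.

*Case 1: $w_j=0$.* Then $d(w)\ge\mathbb P(D_w=0)\ge1-6\eta$.

*Case 2: $w_j\omega>\eta^3m$.* Give candidate $j$ a spike of height $b$ and mass $\min(g_j,\eta)$. Apply Lemma 3 with $r=4m$ and $t=w_jb>r$. By (3) and (4), its three factors are at least $1-5\eta$, $1-e^{-\eta/b}$ and $1/4$. Hence $Vd(w)\ge c\eta^4V/\omega\to\infty$.

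*Case 3: $0<w_j\omega\le\eta^3m$.* Put $r=(1+\eta)m$ and $t=(1+2\eta)m$. Give each $k\notin I$ with $w_k>0$ a spike of height $t/w_k$ and mass $v_k/V$. The probabilities of these spikes sum to $1/((1+2\eta)V)$. By (1), Lemma 2 applies once $\omega/V$ is small.

By (4), the numbers $\mathbb E[X_k;H_k>0]$ for $k\notin I$ are uniformly $o(1)$, and their sum is at most $1+o(1)$. The first factor in Lemma 3 is therefore at least $(1-3\eta)(e^{-1}-o(1))$. Also, $\mathbb ED^0\le m$ and
$$\operatorname{Var}D^0\le\tfrac52\omega w_jm\le\tfrac52\eta^3m^2,$$
so the third factor is at least $1-3\eta$. Thus
$$Vd(w)\ge\frac{2(1-3\eta)^2}{e(1+2\eta)}-o(1).$$

All three bounds are uniform in $w$. Letting $\eta\downarrow0$ gives $\liminf V\mathcal D_{\rm GW}\ge2/e$. Since $\mathcal D_{\rm GW}\le\mathcal D_{\rm SA}$, the theorem follows. ∎

### A.5. Proof of Theorem 3

When $\kappa\le1$, we have $1+V\asymp1/\delta$. The statement about $\mathcal D_{\rm SA}$ then follows from Theorem 1.

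For the lower bound on $\mathcal D_{\rm OR}$, we may assume that $\kappa$ is below a small absolute constant. In particular, $a=3\delta/2\le1/2$. Take $X_1=x_{g_1}(U_1)$, and build $X_2,\dots,X_K$ by the first construction in A.2, with $R$ in place of $V$.

Let $\xi$ be uniform on $[0,2]$. Then $aX_1$ equals $0$ with probability $1-a$ and is otherwise distributed as $\xi$. Also, $aX_1^*$ is distributed as $\xi^*$, with $\mathbb P(\xi^*<x)=x^2/4$ on $[0,2]$.

It suffices to consider $w\ge0$ with $d(w)\le\delta$. If $w_1=0$, then (5) gives $d(w)\ge c/(1+R)>\delta$. So we may rescale to $w_1=a$. Put
$$N=\sum_{k\ge2}w_k(X_k^*-X_k),\qquad m=\sum_{k\ge2}w_kv_k .$$
The event $\{X_1=0,\ aX_1^*<x,\ N\le-x\}$ implies $D_w<0$. Therefore
$$\mathbb P(N\le-x)\le4\delta/x^2,\qquad0<x\le2.\tag{16}$$
If $m>0$, compare (16) at $x=\min(m,2)$ with (5). Since $\kappa$ is small, this gives $m\le C\sqrt\kappa$.

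Write $N=D^{\rm sym}+M$ as in (2), so that $\mathbb EM\le3m$. With $t=\kappa^{1/4}$, symmetry and (16) yield
$$\mathbb P(N>3t)\le2\,\mathbb P(M>t)+\mathbb P(N<-t)\le\frac{6m}t+\frac{4\delta}{t^2}\le Ct .$$
For independent $\xi$ and $\xi^*$, we have $\mathbb P(\xi>\xi^*)=1/3$, and the density of $\xi-\xi^*$ is at most $1/2$. Hence
$$d(w)\ge2a\,\mathbb P(\xi-\xi^*>3t)\,\mathbb P(N\le3t)\ge\delta\big(1-\tfrac92t\big)(1-Ct).$$
This proves the theorem. ∎
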